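# How Many Points Can a Ray Sense?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RaySense sketch of a point cloud records nearest neighbors along lines. We ask how many distinct points the best line is guaranteed to record. For $N$ points spanning $\mathbb R^d$, $d\ge2$, the answer is $d+(\ln N)/d$, up to absolute constants. Consequently every cloud, in any dimension, has a line that senses $1+\sqrt{\ln N}$ of its points, and this order is optimal. For planes the dimension-free answer is $(\ln N)^{2/3}$, up to a factor $(\ln\ln N)^{1/3}$. For flats of any fixed dimension at least three it is $\ln N$. The lower bounds follow from entropy inequalities for random flats, and the upper bounds from a multiscale construction. As an application, we solve Moser's shadow problem for polytopes inscribed in a sphere, in every fixed dimension.

## 1 Introduction

A geometric object in a high-dimensional space is often examined through low-dimensional probes. A line will typically miss every point of a finite set $\Gamma\subset\mathbb R^d$, so Liu, Ly, Macdonald and Tsai [1] proposed to record the nearest neighbors in $\Gamma$ of the points on the line. They call the probes *rays* and the record the *RaySense sketch*. They also observe that a ray records the points whose Voronoi cells it crosses.

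The amount that one ray can record depends on the cloud. The best ray senses $d(k-1)+1$ points of the grid $\{1,\dots,k\}^d$. In particular it senses $1+\log_2N$ of the $N$ vertices of a cube. This suggests a question:

*How well can a cloud of $N$ points hide from all rays at once?*

The cube is far from optimal, and the answer changes when rays are replaced by $q$-dimensional affine subspaces, or *$q$-flats*. The table gives the order of the number of points sensed by the best flat in the worst cloud, for $N>d>q$ (Theorem 10 and Corollary 11).

| Probe | Clouds spanning $\mathbb R^d$ | Minimum over $d$ |
|---|---|---|
| line | $d+(\ln N)/d$ | $(\ln N)^{1/2}$ |
| plane | $d+(\ln N)/\sqrt d$ | $(\ln N)^{2/3}$ |
| $q$-flat, $q\ge3$ | $d+\ln N$ | $\ln N$ |

The first and third rows are sharp up to constants depending only on $q$. The second row lists our lower bounds. The corresponding upper bounds have $d\ln d$ in place of the term $d$, and an extra factor $(\ln\ln N)^{1/3}$ in the last column.

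The proofs combine three ideas:

- A random ray from a random data point is a Gaussian channel observed at all noise levels. The sensed points are the outputs of a decoder for this channel, and each accounts for only $O(d)$ of the entropy of the data.
- A random flat that meets a cone of small solid angle typically meets it in a small set of directions. In a $3$-flat this gain cancels the dependence on $d$.
- To hide a cloud we place exponentially many clusters in a subspace, and a *shield* of further points in its orthogonal complement. In most directions, a ray leaving a cluster enters the cell of a shield point before it can sense another cluster.

Section 2 gives the definitions, Section 3 the bounds, and Section 4 the applications. The two longer proofs are in the appendices.

### 1.1 Related work

**Convex subdivisions.** Chazelle, Edelsbrunner and Guibas [2] proved that every convex subdivision of the plane into $N$ cells has a line crossing $\Omega(\ln N/\ln\ln N)$ cells, and that this is tight. For fixed $d$, Tóth [3] obtained the tight order $(\ln N/\ln\ln N)^{1/(d-1)}$. These are the best earlier lower bounds we know of that apply to all Voronoi diagrams. We show that for Voronoi diagrams the order is $\ln N$ in every fixed dimension $d\ge 2$, and we determine the dependence on $d$.

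**Shadows of polytopes.** Moser asked how many vertices the largest planar shadow of a $3$-polytope with $N$ vertices must have. Lagarias, Luo and Padrol [4], using [2], showed that the order is $\ln N/\ln\ln N$. They posed the problem in higher dimensions [4, Problem 1.7], and Section 4.2 treats it for inscribed polytopes. Black and Criado [5] bound the size of a random shadow in terms of metric data such as edge lengths. Our bounds use only the number of points and the dimension.

**Integral geometry.** Edelsbrunner and Nikitenko [6] compute the average length distortion of the path formed by the points sensed along a line. Gusakova, Kabluchko and Thäle [7] describe flat sections of Poisson–Voronoi tessellations. Both works concern average behavior, whereas we minimize over clouds.

**Gaussian estimation.** We use the identity of Guo, Shamai and Verdú [8] between information and mean squared error. Zadik [9] recently combined it with the integrated error of the nearest neighbor decoder to prove the majorizing measure theorem; see also Pathak and Zhivotovskiy [10]. We make the same comparison of estimators, but charge the error to individual Voronoi cells. Our use of hypercontractivity [11] resembles its use for the instability of Gaussian maximizers in [12].

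## 2 Methods

Let $\Gamma\subset\mathbb R^d$ be finite. The closed Voronoi cell of $p\in\Gamma$ is
$$V(p)=\{y\in\mathbb R^d:\ |y-p|\le|y-x|\text{ for all }x\in\Gamma\}.$$
Its interior consists of the points whose unique nearest neighbor is $p$.

**Definition 1.** A flat $L$ *senses* $p$ if it meets the interior of $V(p)$, and *touches* $p$ if it meets $V(p)$. Let $n(\Gamma,L)$ be the number of sensed points. The *sensing capacity* $\sigma_q(\Gamma)$ is the maximum of $n(\Gamma,L)$ over all $q$-flats. The maximum number of touched points is $\bar\sigma_q(\Gamma)$.

Thus a single ray of a RaySense sketch can record $\sigma_1(\Gamma)$ distinct points. It cannot record more than $\bar\sigma_1(\Gamma)$, whatever its length, its sample spacing and the rule for breaking ties. Our lower bounds are for $\sigma_q$ and our upper bounds are for $\bar\sigma_q$.

**Definition 2.** For $N>d>q\ge1$, let $s_q(N,d)$ be the minimum of $\sigma_q(\Gamma)$ over $N$-point sets that affinely span $\mathbb R^d$. Let $s_q(N)=\min_{q<d<N}s_q(N,d)$.

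The capacity is nondecreasing in $q$. Adding points can only shrink the existing cells, so
$$\bar\sigma_q(\Gamma\cup\Gamma')\le\bar\sigma_q(\Gamma)+\bar\sigma_q(\Gamma').\tag{1}$$
If $\Gamma$ lies in an affine subspace of dimension at least $q$, both capacities may be computed in that subspace, since orthogonal projection onto it preserves nearest neighbors.

## 3 Properties of the sensing capacity

**Assumptions and notations.** Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend at most on $q$. We write $y_U$ for the orthogonal projection of $y$ onto a subspace $U$, and $h_K(y)=\max_{p\in K}p\cdot y$. The vector $Z$ is standard Gaussian in $\mathbb R^d$ and independent of everything else. Shannon entropy $H$ uses natural logarithms.

### 3.1 What every cloud reveals

The first lemma accounts for the term $d$.

**Lemma 1.** *If $\Gamma$ affinely spans $\mathbb R^d$, then $\sigma_1(\Gamma)\ge d+1$.*

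*Proof.* This is clear for $d=1$. For $d\ge2$, let $\Pi$ be a facet hyperplane of $\operatorname{conv}\Gamma$ with outer normal $u$. By induction there are a line $r(t)$ in $\Pi$ and parameters $t_1,\dots,t_d$, which we may take negative, such that the points $r(t_i)$ have distinct unique nearest neighbors in $\Gamma\cap\Pi$.

Put $y(t)=r(t)-Mtu$ with $M$ large. Then $y(t_i)$ has the same unique nearest neighbor in all of $\Gamma$, while every nearest neighbor of $y(1)$ lies outside $\Pi$. These conditions are open. A small generic translation of the line makes the nearest neighbor of $y(1)$ unique. ∎

For distinct $x,p\in\Gamma$, consider the directions in which a half-line from $x$ senses $p$:
$$A(x,p)=\{z:\ x+tz\in\operatorname{int}V(p)\text{ for some }t>0\},\qquad \alpha(x,p)=\mathbb P\big(Z\in A(x,p)\big).$$
This nonempty open cone lies in the half-space $z\cdot(p-x)>0$, so $0<\alpha(x,p)\le\frac12$. The next lemma bounds entropy by these solid angles.

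**Lemma 2.** *Every random point $X$ of $\Gamma$ satisfies*
$$H(X)\le2\,\mathbb E\sum_{p\ne X}\alpha(X,p)\,\min\Big\{d,\ 6\ln\frac1{\alpha(X,p)}\Big\}.$$

*Proof.* Let $Y_\gamma=X+Z/\sqrt\gamma$. The identity of [8] states that the mutual information satisfies
$$\frac{\mathrm d}{\mathrm d\gamma}I(X;Y_\gamma)=\frac12\,\mathbb E\big|X-\mathbb E[X\mid Y_\gamma]\big|^2 .$$
The information tends to $0$ as $\gamma\to0$ and to $H(X)$ as $\gamma\to\infty$. Let $\mathcal P Y_\gamma$ be the nearest neighbor of $Y_\gamma$ in $\Gamma$, which is almost surely unique. The conditional mean minimizes the mean squared error, so
$$H(X)\le\frac12\,\mathbb E\int_0^\infty|X-\mathcal PY_\gamma|^2\,\mathrm d\gamma.\tag{2}$$

Condition on $X=x$, fix $p\ne x$, and put $v=(p-x)/|p-x|$. If $p$ is the unique nearest neighbor of $Y_\gamma$, then $Z\in A(x,p)$. Moreover $|Y_\gamma-p|\le|Y_\gamma-x|$, which gives $\gamma\le4(Z\cdot v)^2/|p-x|^2$. Hence $p$ contributes at most
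$$2\alpha\,\mathbb E\big[(Z\cdot v)^2\mid Z\in A\big]$$
to the right side of (2), where $A=A(x,p)$ and $\alpha=\alpha(x,p)$.

Since $A$ is a cone, the event $Z\in A$ is independent of $|Z|$. The conditional expectation is therefore at most $\mathbb E|Z|^2=d$. By Jensen's inequality and $\alpha\le\frac12$, it is also at most
$$4\ln\mathbb E\big[e^{(Z\cdot v)^2/4}\mid Z\in A\big]\le4\ln(\sqrt2/\alpha)\le6\ln(1/\alpha).\qquad∎$$

We next show that planes and $3$-flats meet a thin cone more often than lines do.

**Lemma 3.** *Let $A$ be one of the cones above, with Gaussian measure $\alpha=e^{-\Lambda}$. A uniformly random $q$-dimensional subspace meets $A$ with probability at least*
$$2\alpha\quad(q=1),\qquad \tfrac12\alpha\sqrt{\pi\Lambda}\quad(q=2),\qquad \tfrac12\alpha\Lambda\quad(q\ge3).$$

*Proof.* The case $q=1$ holds because $A$ and $-A$ are disjoint. By monotonicity it remains to treat $q=2,3$. Realize the subspace as the range of a $d\times q$ standard Gaussian matrix $\mathbf Z$. Let $\omega$ be the normalized measure of $\{u\in\mathbb S^{q-1}:\mathbf Zu\in A\}$. Then $\mathbb E\omega=\alpha$.

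For unit vectors $u,u'$, the standard Gaussian vectors $\mathbf Zu$ and $\mathbf Zu'$ have correlation $\rho=u\cdot u'$. Gaussian hypercontractivity [11] states that
$$\mathbb E\,g(\mathbf Zu)g(\mathbf Zu')\le\big(\mathbb E|g(Z)|^{1+|\rho|}\big)^{2/(1+|\rho|)}.$$
Take $g=\mathbf 1_A$ and average over independent uniform $u,u'$. This gives
$$\mathbb E\omega^2\le\alpha\,\mathbb E\exp\Big(-\Lambda\,\frac{1-|\rho|}{1+|\rho|}\Big).$$

For $q=2$ we have $|\rho|=\cos\varphi$ with $\varphi$ uniform on $[0,\pi/2]$. The fraction equals $\tan^2(\varphi/2)\ge\varphi^2/4$, so $\mathbb E\omega^2\le2\alpha/\sqrt{\pi\Lambda}$. For $q=3$, $|\rho|$ is uniform on $[0,1]$ and the fraction is at least $(1-|\rho|)/2$, so $\mathbb E\omega^2\le2\alpha/\Lambda$. In both cases we conclude by $\mathbb P(\omega>0)\ge\alpha^2/\mathbb E\omega^2$. ∎

**Theorem 4 (Entropy bound).** *Let $X$ be any random point of a finite set $\Gamma\subset\mathbb R^d$. Let $L$ be a $q$-flat through $X$, $q\le d$, with an independent uniformly random direction. Then*
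$$\mathbb E\,n(\Gamma,L)\ \ge\ 1+\begin{cases}H(X)/d,&q=1,\\ H(X)/(6\sqrt d),&q=2,\\ H(X)/24,&q\ge3.\end{cases}$$

*Proof.* The flat senses $X$. It senses $p\ne X$ exactly when its direction space meets $A(X,p)$. Sum Lemma 3 over $p$ and compare with Lemma 2. In the three cases, bound $\min\{d,6\Lambda\}$ by $d$, by $\sqrt{6d\Lambda}$ and by $6\Lambda$, respectively. For $q=2$, note that $4\sqrt{6/\pi}<6$. ∎

### 3.2 Clouds that reveal little

#### 3.2.1 Tree clouds

Fix a finite rooted tree, whose root has depth $0$, and the following data in $\mathbb R^d$.

- Each node $\nu$ has a finite set $B_\nu$ that contains $0$ and lies in the ball of radius $\frac12$ about $0$.
- Each non-root node $\mu$ has a unit vector $a_\mu$, its *hub*. Siblings have distinct hubs.
- Each non-root node $\mu$ has a finite set $G_\mu\subset\mathbb S^{d-1}$, its *guard*, with $0\in\operatorname{int}\operatorname{conv}G_\mu$.

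Let $\varepsilon>0$ be small. Put $x_{\rm root}=0$, and put $x_\mu=x_\nu+\varepsilon^{2j}a_\mu$ when $\mu$ is a child of a node $\nu$ of depth $j$. The *coordinates of $\nu$* are given by $y\mapsto(y-x_\nu)/\varepsilon^{2j}$. The *block* of $\nu$ is the set which in these coordinates equals
$$B_\nu\ \cup\bigcup_{\mu\text{ child of }\nu}(a_\mu+\varepsilon G_\mu).$$
The *tree cloud* $\Gamma_\varepsilon$ is the union of all blocks.

In the coordinates of $\nu$, the blocks of a child $\mu$ and of its descendants lie within $2\varepsilon^2$ of $a_\mu$. The hub $a_\mu$ is itself a point of the cloud, because $0\in B_\mu$. For small $\varepsilon$ all the listed points are distinct, and they carry labels independent of $\varepsilon$.

We require the hubs to be generic in the following sense.

**(G)** If $q+1$ pairs $\{\mu,\mu'\}$ of siblings are the edges of a forest, then the $q+1$ vectors $a_\mu-a_{\mu'}$ are linearly independent.

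This holds almost surely if the hubs are independent and each has a density on the unit sphere of a subspace of dimension at least $q+1$. To see this, induct on the number of edges and condition on all hubs except that of one leaf of the forest. A linear dependence would confine the remaining hub to a flat of dimension at most $q$, which is a null event.

Consider $q$-flats $L_\varepsilon$ along a sequence $\varepsilon\to0$. Call the sequence *stable* if the set of labels touched in $\Gamma_\varepsilon$ is constant and the direction spaces converge to a subspace $\Theta$. Every sequence has a stable subsequence. So a bound on the number of points touched by all stable sequences is a bound on $\bar\sigma_q(\Gamma_\varepsilon)$ for small $\varepsilon$.

Given a stable sequence, call a node *active* if a point is touched in its block or in the block of a descendant. The active nodes form a rooted subtree. In estimates as $\varepsilon\to0$, implied constants may depend on all the fixed data.

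**Lemma 5.** *Assume (G), and consider a stable sequence.*

1. *Let $\mu$ be an active non-root node. In the coordinates of its parent, $\operatorname{dist}(a_\mu,L_\varepsilon)=O(\varepsilon)$. If $\mu$ has an active child, this distance is $O(\varepsilon^2)$.*
2. *The active subtree has at most $q+1$ leaves.*

*Proof.* Some point $a_\mu+w\in L_\varepsilon$ has a nearest neighbor $a_\mu+v$ with $|v|\le2\varepsilon^2$. There is $g\in G_\mu$ with $w\cdot g\ge\rho|w|$, where $\rho>0$ depends only on $G_\mu$. From $|w-\varepsilon g|\ge|w-v|$ we get
$$\varepsilon^2-2\varepsilon\rho|w|\ge-4\varepsilon^2|w|,$$
so $|w|=O(\varepsilon)$. If $\mu$ has an active child, apply this bound to that child. It shows that, in the coordinates of $\mu$, the flat passes within $1+O(\varepsilon)$ of the origin. This proves part 1.

By part 1, $a_\mu-a_{\mu'}\in\Theta$ for active siblings $\mu,\mu'$. At each node with active children, join one of them to all the others. If the active subtree has $m$ leaves, these pairs form a forest with $m-1$ edges. Since $\dim\Theta=q$, condition (G) forces $m-1\le q$. ∎

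This already gives the correct upper bound in fixed dimension.

**Proposition 6.** *For $d>q$ and $N\ge1$, some $N$-point set in $\mathbb R^d$ has $\bar\sigma_q\le C(1+\ln N)$.*

*Proof.* It suffices to work in $\mathbb R^{q+1}$. Write $N=(m-1)(q+3)+r$ with $1\le r\le q+3$. Take a binary tree with $m$ nodes and at most $1+\log_2m$ levels. Use random hubs, and regular simplices as guards. Let $B_{\rm root}$ have $r$ points, and let $B_\nu=\{0\}$ otherwise. The cloud has $N$ points and each block has at most $3q+7$. By Lemma 5, each level has at most $q+1$ active nodes. ∎

#### 3.2.2 Shields

In high dimension we give each node exponentially many children. Their hubs lie in subspaces provided by a standard lemma. Call two subspaces *$\tau$-orthogonal* if $|u\cdot v|\le\tau$ for all unit vectors $u$ in one and $v$ in the other.

**Lemma 7.** *For each $\tau>0$ there is $c_0\in(0,\frac14)$ such that, for large $n$, the space $\mathbb R^n$ contains $\lceil e^{c_0n}\rceil$ pairwise $\tau$-orthogonal subspaces of dimension $\lceil c_0n\rceil$.*

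*Proof.* Take one such subspace and a $\frac14$-net of its unit sphere with at most $9^{\lceil c_0n\rceil}$ points. Apply independent random rotations. The largest $|u\cdot v|$ between two copies is at most twice the largest value on their nets. A given pair of net points has $|u\cdot v|>\tau/2$ with probability at most $2e^{-n\tau^2/8}$. A union bound finishes the proof when $c_0$ is small. ∎

We also need round polytopes with small shadows. For a finite set $K$ and a subspace $\Theta$, define
$$f(K,\Theta)=\#\{p\in K:\ p\cdot y=h_K(y)>0\text{ for some }y\in\Theta\}.$$
Set
$$T_1=1,\quad D_1=d,\qquad T_2=\sqrt d,\quad D_2=d\ln d.$$
Up to constants, these will bound the typical and the worst-case number of points touched in one block.

**Lemma 8.** *Fix $c_0>0$ and $q\in\{1,2\}$, and let $d$ be large in terms of $c_0$. Let $U_0,\dots,U_{\ell-1}$ be any number of subspaces of $\mathbb R^d$ of dimension at least $c_0d$. There are sets $K_j$ of $2^{\dim U_j}$ unit vectors in $U_j$ with the following properties.*

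*(a) $h_{K_j}(y)\ge\frac12|y_{U_j}|$ for all $y$.*

*(b) $f(K_j,\Theta)\le CD_q$ for every subspace $\Theta$ of dimension at most $q+1$.*

*(c) Let $\Theta$ be any $q$-dimensional subspace. Let $J$ be the set of $j$ such that $|\theta_{U_j}|\ge\frac23$ for all unit $\theta\in\Theta$. Then*
$$\sum_{j\in J}f(K_j,\Theta)\le C(\ell T_q+D_q).$$

The proof is in Appendix A. Define
$$u_1(N,d)=d+\frac{\ln N}d,\qquad u_2(N,d)=d\ln d+\frac{\ln N}{\sqrt d},\qquad u_q(N,d)=d+\ln N\quad(q\ge3).$$

**Theorem 9.** *For $d>q$ and $N\ge1$, some $N$-point set in $\mathbb R^d$ has $\bar\sigma_q\le C\,u_q(N,d)$.*

The proof is in Appendix B, and we describe its main idea here. The hubs of the children of a node lie in a subspace $E$. The set $B_\nu$ contains a round set in $E$, the *screen*, and a round set in $E^\perp$, the *shield*. Together they allow any flat to touch the guards of only $O(1)$ children.

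All shield points are equidistant from each hub. So along a half-line from a hub, the nearest shield point never changes. As a result, a typical level of the tree multiplies the size of the cloud by $e^{cd}$ and adds only $O(T_q)$ touched points.

### 3.3 The minimum capacity

**Theorem 10 (Minimum capacity).** *Let $N>d>q$. Put $b_1=d$, $b_2=6\sqrt d$, and $b_q=24$ for $q\ge3$. Then*
$$1+\max\Big\{d,\ \frac{\ln N}{b_q}\Big\}\ \le\ s_q(N,d)\ \le\ C\,u_q(N,d).$$
*In particular, with constants depending only on $q$,*
$$s_1(N,d)=\Theta\Big(d+\frac{\ln N}{d}\Big),\qquad s_q(N,d)=\Theta(d+\ln N)\quad(q\ge3).$$
*The upper bound holds for $\bar\sigma_q$ on a nonempty open set of $N$-point configurations, and hence for some clouds in general position.*

*Proof.* The lower bound follows from Lemma 1 and from Theorem 4 with $X$ uniform on $\Gamma$.

For the upper bound, take a set $\Gamma'$ of $N-d-1$ points from Theorem 9, empty if $N=d+1$. Form $\Gamma$ by adding the vertices of a simplex that contains $\Gamma'$ in its interior. Then $\Gamma$ spans $\mathbb R^d$, and (1) gives $\bar\sigma_q(\Gamma)\le\bar\sigma_q(\Gamma')+d+1$.

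Suppose this bound failed for a sequence of configurations $\Gamma_i\to\Gamma$. Along a subsequence, flats $L_i$ would touch the points of $\Gamma_i$ with a fixed set of more than $\bar\sigma_q(\Gamma')$ labels from $\Gamma'$. These points stay uniformly inside the simplex, so their cells are uniformly bounded. A limit of the $L_i$ would then touch all the corresponding points of $\Gamma'$, which is impossible. ∎

## 4 Examples of applications

### 4.1 Guarantees independent of the dimension

**Corollary 11.** *For $N$ large in terms of $q$,*
$$1+\sqrt{\ln N}\le s_1(N)\le C\sqrt{\ln N},$$
$$1+\big(\tfrac16\ln N\big)^{2/3}\le s_2(N)\le C(\ln N)^{2/3}(\ln\ln N)^{1/3},$$
$$1+\tfrac1{24}\ln N\le s_q(N)\le C\ln N\qquad(q\ge3).$$
*The lower bounds hold for all $N\ge q+2$.*

*Proof.* Minimize the lower bound of Theorem 10 over real $d>0$. For the upper bounds take $d=\lceil\sqrt{\ln N}\rceil$, $d=\lceil(\ln N/\ln\ln N)^{2/3}\rceil$ and $d=q+1$, respectively. ∎

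**Remark 1.** Consequently there are $N$-point clouds in general position for which every RaySense sketch of first nearest neighbors with $m$ rays contains at most $Cm\sqrt{\ln N}$ distinct points. This remains true when the rays are chosen with full knowledge of the cloud.

### 4.2 Shadows of inscribed polytopes

For a polytope $P$, let $\operatorname{sh}_k(P)$ be the largest number of vertices of an orthogonal projection of $P$ onto a $k$-dimensional subspace. A polytope is *inscribed* if its vertices lie on a sphere.

**Corollary 12.** *Let $d>q$ and $N\ge d+2$. Then, over inscribed $(d+1)$-polytopes $P$ with $N$ vertices,*
$$s_q(N,d+1)\le\min_P\operatorname{sh}_{q+1}(P)\le C\,u_q(N,d).$$
*For fixed $d$ and $q$ the minimum therefore has order $\ln N$.*

*Proof.* Center the sphere at the origin. The vertices nearest to $y$ are then those that maximize $p\cdot y$. Every $q$-flat lies in a $(q+1)$-dimensional linear subspace. The vertices it senses project to distinct vertices of the shadow on that subspace. This gives the lower bound.

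For the upper bound take $\Gamma'\subset\Gamma\subset\mathbb R^d$ from the proof of Theorem 10. For small $\kappa>0$, lift $\Gamma$ to the unit sphere by
$$\hat x=\frac{(2\kappa x,\ 1-\kappa^2|x|^2)}{1+\kappa^2|x|^2},$$
and let $P_\kappa$ be the convex hull. For $(w,w_0)\ne0$ and $m\in\mathbb R$, consider the nonzero polynomial
$$Q(x)=(1+\kappa^2|x|^2)\big(m-(w,w_0)\cdot\hat x\big)=\kappa^2(m+w_0)|x|^2-2\kappa\,w\cdot x+m-w_0 .$$
It is convex or concave, so it cannot vanish both at the vertices of a simplex and at an interior point. Thus $P_\kappa$ is full-dimensional.

Suppose that $p\in\Gamma'$ and that $\hat p$ projects to a vertex of the shadow on a $(q+1)$-dimensional subspace $\Pi$. Then $\hat p$ maximizes some nonzero $(w,w_0)\in\Pi$ over $P_\kappa$. Let $m$ be the maximum, so that $Q\ge0$ on $\Gamma$ and $Q(p)=0$. Since $p$ is interior to the outer simplex, $Q$ is not concave. Hence $m+w_0>0$ and
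$$Q(x)=\kappa^2(m+w_0)\big(|x-y|^2-|p-y|^2\big),\qquad y=\frac{w}{\kappa(m+w_0)}\in V(p).$$

The cell $V(p)$ is bounded. Comparing constant terms gives $(m-w_0)/(m+w_0)=O(\kappa^2)$, that is, $2w_0/(m+w_0)=1+O(\kappa^2)$. It follows that $w_0>0$ and $w/(2\kappa w_0)=y+O(\kappa^2)$. So the $q$-flat $\{x:(2\kappa x,1)\in\Pi\}$, which does not depend on $p$, passes within $O(\kappa^2)$ of $V(p)$.

By compactness, as in Theorem 10, for small $\kappa$ no $q$-flat comes this close to more than $\bar\sigma_q(\Gamma')$ of these cells. Therefore $\operatorname{sh}_{q+1}(P_\kappa)\le\bar\sigma_q(\Gamma')+d+1$. ∎

**Remark 2.** Every inscribed $3$-polytope with $N$ vertices thus has a planar shadow with at least $1+\frac13\ln N$ vertices. For general $3$-polytopes the guaranteed order is only $\ln N/\ln\ln N$ [2, 4].

## 5 Summary

We determined, up to absolute constants and for all $N>d\ge2$, how many points of a cloud the best ray must sense. The hardest clouds have dimension of order $\sqrt{\ln N}$, and they reveal only $O(\sqrt{\ln N})$ points to any ray. A plane always senses $\Omega((\ln N)^{2/3})$ points if it is well placed. A random $3$-flat through a random data point senses $\Omega(\ln N)$ points on average in every dimension, and flats of larger fixed dimension improve this guarantee by at most a constant factor.

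One gap remains. For planes our bounds match in fixed dimension and whenever $\ln N\ge d^{3/2}\ln d$. We do not know whether the term $d\ln d$ in the upper bound can always be replaced by $d$.

## Appendix A: Details of the proof of Lemma 8

We use a version of $f$ that tolerates perturbation:
$$f_\delta(K,\Theta)=\#\{p\in K:\ p\cdot\theta\ge h_K(\theta)-\delta\text{ for some unit }\theta\in\Theta\}.$$
Let $\mathcal N_k(\delta)$ be the least size of a $\delta$-net, in the Hausdorff metric, for the nonempty compact convex subsets of the unit ball of $\mathbb R^k$. For $\delta\le\frac12$,
$$\ln\mathcal N_1(\delta)\le C\ln(1/\delta),\qquad \ln\mathcal N_2(\delta)\le C\delta^{-1/2},\qquad \ln\mathcal N_3(\delta)\le C\delta^{-1}.\tag{3}$$
The first bound is elementary, and the other two are Bronshtein's theorem [13].

### A.1 One random set and one projection

Let $K$ consist of $2^n$ independent uniform points of $\mathbb S^{n-1}$. Call $K$ *round* if $h_K\ge\frac12$ on $\mathbb S^{n-1}$.

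**Lemma 13.** *The set $K$ is round with probability tending to $1$ as $n\to\infty$. Moreover, there is an absolute constant $C_1\ge1$ such that for large $n$, any subspace $\Theta$ of dimension $k\in\{1,2,3\}$, any $\delta\in[n^{-3},n^{-1}]$ and any integer $i\ge0$,*
$$\mathbb P\big(K\text{ is round and }f_\delta(K,\Theta)\ge2i\big)\le2\,\mathcal N_k(\delta)\,(C_1n\delta)^i.$$

*Proof.* Let $\xi$ be the projection onto $\Theta$ of one uniform point. Its law is rotation invariant, and $|\xi|$ has density proportional to
$$g(r)=r^{k-1}(1-r^2)^{(n-k-2)/2}.$$
In particular, $\mathbb P(|\xi|>r)=(1-r^2)^{n/2+o(n)}$ for fixed $r\in(0,1)$.

Taking $k=1$ and $r=0.6$, a given unit vector $\theta$ has $h_K(\theta)<0.6$ with probability at most $\exp(-1.6^{\,n+o(n)})$. A union bound over a $0.1$-net of size at most $21^n$ proves the first claim.

For the second claim, let $P$ be the projection of $\operatorname{conv}K$ onto $\Theta$. Let $P_0$ be a member of the net within distance $\delta$ of $P$. If $K$ is round, then $P_0$ contains the ball of radius $\frac13$ about $0$. Write $\|\cdot\|$ for the gauge of $P_0$. Comparing support functions, every projected point has gauge at most $1+3\delta$. Each point counted by $f_\delta$ projects to a point of gauge at least $1-6\delta$. Define
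$$R=\{x\in\Theta:\ |x|\le0.9,\ 1-6\delta\le\|x\|\le1+3\delta\},\qquad R^+=\{x\in\Theta:\ \|x\|>1+3\delta\}.$$
The event in the lemma implies one of the following.

1. At least $i$ projected points have length greater than $0.9$.
2. For some net member $P_0$ containing the ball of radius $\frac13$, at least $i$ projected points lie in $R$ and none lies in $R^+$.

The first event has probability at most $(2^n\,0.19^{\,n/2+o(n)})^i\le(0.9^n)^i\le(n\delta)^i$.

For the second, fix $P_0$ and a half-line from the origin that meets $R$. On this half-line the condition $1-6\delta\le\|x\|\le1+3\delta$ defines an interval of length at most $9\delta$. It is followed by an interval of length $1/n$ in $R^+$. Both intervals lie at radii in $[\frac14,0.95]$, where $|(\ln g)'|\le Cn$. Their total length is at most $10/n$, so $g$ varies over them by a bounded factor. Integrating over directions gives
$$\mathbb P(\xi\in R)\le C_1n\delta\,\mathbb P(\xi\in R^+).$$

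In the second event, the first $i$ projected points that fall in $R\cup R^+$ all fall in $R$. This has probability at most $(C_1n\delta)^i$. Summing over $P_0$ completes the proof. ∎

### A.2 Proof of Lemma 8

Set
$$(\delta,\lambda)=\big(d^{-2},\ \tfrac15\ln d\big)\ \text{ if }q=1,\qquad(\delta,\lambda)=\big(e^{-4}/(C_1d),\ 1\big)\ \text{ if }q=2.$$
For $c_0d\le n\le d$ and $d$ large, Lemma 13 applies, $\lambda\ge1$, and $C_1n\delta\le e^{-4\lambda}$. Hence for a subspace $\Theta\subset\mathbb R^n$ of dimension $k\le3$,
$$\mathbb E\big[e^{\lambda f_\delta(K,\Theta)}\mathbf 1_{\{K\text{ round}\}}\big]\le\sum_{i\ge0}e^{\lambda(2i+1)}\,2\mathcal N_k(\delta)\,e^{-4\lambda i}\le3e^\lambda\mathcal N_k(\delta).$$
By (3), this is at most
$$e^{C\lambda T_q}\ \text{ if }k=q,\qquad e^{C\lambda D_q}\ \text{ if }k=q+1.\tag{4}$$

In a space of dimension at most $d$, the $k$-dimensional subspaces admit a net with
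$$e^{Cd\ln d}\le e^{C'\lambda D_q}\tag{5}$$
members, in the following sense. The unit sphere of every $\Theta$ is within Hausdorff distance $\delta/4$ of the unit sphere of some member $\Theta'$. Such a net is obtained from a net of orthonormal frames. For every set $K$ of unit vectors,
$$f(K,\Theta)\le f_{\delta/2}(K,\Theta').\tag{6}$$

Draw $K_j$ as in Section A.1, inside $U_j$. Roundness gives (a). Apply Markov's inequality to the second bound in (4), and sum over the net of $(q+1)$-dimensional subspaces of $U_j$. With (5) and (6), this shows that for a large constant $C$, with probability at least $\frac12$, the set $K_j$ is round and satisfies (b) for all subspaces of $U_j$. Projecting $\Theta$ onto $U_j$ does not change $f(K_j,\Theta)$, so (b) then holds in general.

Now draw the $K_j$ independently, each conditioned on (a) and (b). The conditioning at most doubles the bounds in (4). Fix $\Theta'$ in the net of $q$-dimensional subspaces of $\mathbb R^d$. Let $J'$ be the set of $j$ such that $|\theta_{U_j}|\ge\frac12$ for all unit $\theta\in\Theta'$. For $j\in J'$, the projection $\Theta'_j$ of $\Theta'$ onto $U_j$ has dimension $q$, and $f_{\delta/2}(K_j,\Theta')\le f_\delta(K_j,\Theta_j')$. By independence and the first bound in (4),
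$$\mathbb E\exp\Big(\lambda\sum_{j\in J'}f_{\delta/2}(K_j,\Theta')\Big)\le e^{C\lambda\ell T_q}.$$

By Markov's inequality and (5), with positive probability the sum is at most $C(\ell T_q+D_q)$ for every net member at once. If $\Theta'$ approximates $\Theta$, then $J\subset J'$. So (6) gives (c). ∎

## Appendix B: Details of the proof of Theorem 9

Proposition 6 proves the theorem when $q\ge3$, when $d$ is bounded, and when $N\le2^{d+2}$. We therefore assume that $q\in\{1,2\}$, that $d$ is large, and that $N>2^{d+2}$.

### B.1 The construction

Fix $\beta=1/100$ and $\tau=\beta^2/12$. We use the following observation twice.

**(∗)** Among unit vectors whose pairwise inner products are at most $2\tau$ in absolute value, at most $6/\beta^2$ have a projection of length at least $\beta$ onto a given subspace of dimension at most $3$.

Indeed, the Gram matrix of $m$ such vectors has norm at most $1+2\tau m$. Hence $m\beta^2\le3(1+2\tau m)=3+m\beta^2/2$.

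By Lemma 7, choose $d$ pairwise $\tau$-orthogonal subspaces of $\mathbb R^d$ of dimension $n=\lceil c_0d\rceil$. List them periodically as $E_0,E_1,\dots$, and put $F_j=E_j^\perp$. By Lemma 7 again, each $E_j$ contains $M=\lceil e^{c_0n}\rceil$ unit vectors with pairwise inner products at most $\tau$ in absolute value.

Put $b=1+2^n+2^{d-n}$ and write
$$N=b+(m-1)(b+2^d)+r,\qquad m\ge1,\quad 0\le r<b+2^d.$$
Take an $M$-ary tree with $m$ nodes, filled level by level. Its number of levels satisfies
$$\ell\le2+\frac{\ln N}{\ln M}\le C\Big(1+\frac{\ln N}d\Big).\tag{7}$$
Apply Lemma 8 three times, to obtain sets $W_j\subset E_j$, $S_j\subset F_j$ and $G_j\subset\mathbb R^d$ for $0\le j<\ell$. A node $\nu$ of depth $j$ receives
$$B_\nu=\{0\}\cup\tfrac12W_j\cup\tfrac12S_j .$$
Here $\frac12W_j$ is the screen and $\frac12S_j$ is the shield.

The children of $\nu$ all have guard $G_j$. Their hubs are distinct members of the $M$ chosen vectors in $E_j$, each moved by a small independent random perturbation within the unit sphere of $E_j$. Thus (G) holds, and sibling hubs have inner products at most $2\tau$ in absolute value.

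The tree cloud has $N-r$ points. If $r>0$, we add a disjoint $r$-point set from Proposition 6. By (1), this increases $\bar\sigma_q$ by at most $Cd$. It remains to bound the number of points of the tree cloud touched by a stable sequence $L_\varepsilon$, with limiting direction space $\Theta$.

### B.2 A bound for every block

**Lemma 14.** *At most $CD_q$ points of any block are touched.*

*Proof.* Work in the coordinates of a node $\nu$ of depth $j$, with $\varepsilon$ small. Let $\Pi$ be the linear span of $L_\varepsilon$, which has dimension at most $q+1$.

Suppose a shield point $s/2$ is a nearest neighbor of $y\in L_\varepsilon$. Comparing it with the other shield points and with $0$ gives $s\cdot y=h_{S_j}(y)>0$. So at most $f(S_j,\Pi)\le CD_q$ shield points are touched. The same argument applies to the screen. It also applies to the guard of each child $\mu$, after moving the origin to the cloud point $a_\mu$.

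It remains to show that only $O(1)$ guards are touched. Suppose $p=a_\mu+\varepsilon g$ is a nearest neighbor of $y\in L_\varepsilon$. By Lemma 8(a), some $x\in B_\nu$ with $|x|=\frac12$ satisfies
$$y\cdot x\ge\tfrac14\max\{|y_{E_j}|,|y_{F_j}|\}\ge|y|/6 .$$
Since $|y-p|\le|y-x|$ and $|p|>|x|$, we get $y\cdot p>|y|/6$. Hence $y\ne0$ and $y\cdot a_\mu\ge(\frac16-\varepsilon)|y|\ge\beta|y|$. The hub $a_\mu$ therefore has a projection of length at least $\beta$ onto $\Pi$. By (∗), this holds for at most $6/\beta^2$ children. ∎

### B.3 A better bound for most blocks

Call a depth $j$ *good* if $|\theta_{E_j}|\le\beta$ for all unit $\theta\in\Theta$, and *bad* otherwise. At a bad depth, some unit vector of $E_j$ has a projection of length at least $\beta$ onto $\Theta$. By (∗), at most $6/\beta^2$ of any $d$ consecutive depths are bad.

**Lemma 15.** *Let $\nu$ have good depth $j$ and an active grandchild. Then at most $1+f(S_j,\Theta)+f(G_j,\Theta)$ points of its block are touched.*

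*Proof.* Let $\mu$ be a child of $\nu$ that has an active child. Put $a=a_\mu$, and use the coordinates of $\nu$. Let $p\ne0$ be a touched point of the block, and choose $y\in L_\varepsilon\cap V(p)$. By Lemma 5,
$$y=a+t\,\theta_\varepsilon+O(\varepsilon^2),$$
where $t=t_\varepsilon\ge0$ and $\theta_\varepsilon$ is a unit vector in the direction space of $L_\varepsilon$. Pass to a subsequence on which $\theta_\varepsilon\to\theta\in\Theta$. Define
$$\psi(x)=|y-x|^2-|y-a|^2=|x-a|^2-2(y-a)\cdot(x-a).$$

Suppose first that $p$ belongs to the screen or to the guard of another child. Then $p$ tends to a point $p_0\in E_j$ with $\frac12\le|p_0-a|\le2$. Since $a\in E_j$ and $|\theta_{E_j}|\le0.01$,
$$\psi(p)\ge\tfrac14-0.04\,t-o(1)(1+t).$$
By Lemma 8(a), some shield point $x$ has $\theta\cdot x\ge\frac14|\theta_{F_j}|\ge0.245$. Also $|x-a|^2=\frac54$ and $|\theta\cdot a|\le0.01$, so
$$\psi(x)\le\tfrac54-0.47\,t+o(1)(1+t).$$
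Both $a$ and $x$ belong to the cloud, and $p$ is nearest to $y$. Therefore
$$\psi(p)\le\min\{0,\psi(x)\}\le\tfrac1{10}\psi(x)\le\tfrac18-0.047\,t+o(1)(1+t).$$
For small $\varepsilon$ this contradicts the lower bound on $\psi(p)$, whatever the value of $t\ge0$.

Thus $p$ belongs to the shield or to the guard of $\mu$. In both cases $|y-a|\ge\frac12|p-a|\ge\varepsilon/2$, so $(y-a)/|y-a|\to\theta$. Each of these two sets lies on a sphere centered at $a$. Hence $p$ maximizes the inner product with $y-a$ over its set. In the limit, the corresponding element of $S_j$ or $G_j$ maximizes the inner product with $\theta$. That maximum is positive by Lemma 8(a). So the element is counted by $f(S_j,\Theta)$ or by $f(G_j,\Theta)$. ∎

### B.4 Proof of Theorem 9

By Lemma 5, each depth has at most $q+1$ active nodes. An active node without an active grandchild is a leaf of the active subtree or the parent of one. There are at most $2(q+1)$ such nodes. There are also at most $C(1+\ell/d)$ active nodes of bad depth. By Lemma 14, these two kinds of nodes contribute at most $CD_q(1+\ell/d)$ touched points.

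Lemma 15 applies to every other active node. At a good depth, $|\theta_{F_j}|\ge\frac23$ for all unit $\theta\in\Theta$. So Lemma 8(c), applied to the sets $S_j$ and to the sets $G_j$, bounds the contribution of these nodes by $C(\ell T_q+D_q)$.

Since $D_q/d\le T_q\le D_q$, the bound (7) shows that the total number of touched points is at most
$$C(\ell T_q+D_q)\le C\Big(D_q+T_q\,\frac{\ln N}d\Big)=C\,u_q(N,d).$$
This holds for every stable sequence, and hence for $\bar\sigma_q(\Gamma_\varepsilon)$ when $\varepsilon$ is small. ∎
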